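# The Best Width-Independent Risk Bound for Simple ReLU Neural Networks with Application to MDL Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** To find how far the risk bound of Takeishi and Takeuchi for minimum description length (MDL) estimators can be improved, we study the minimax Rényi risk of two-layer ReLU networks. The networks have $d\ge2$ standard Gaussian inputs, $m$ known hidden units, output weights in the unit ball, and a fixed noise variance $\sigma^2$. The sample size is $n\ge\sigma^2d$. For Gaussian hidden weights we determine the minimax risk up to constant factors at every width $m\ge d$. When $d^3\le n\le d^5$, it has order $\min\{m/n,\ d^2/n+d/m\}$, so it peaks at a finite width. We then determine the order of the best bound valid for all widths and all hidden weights of total squared norm at most $d$. This order is $\sqrt{d/n}$ when $n$ is polynomial in $d$. An MDL estimator attains it, and random networks of width about $\sqrt{nd}$ show that no estimator does better. As $d\to\infty$ with $n\gg d^3$, away from the scales $n\asymp d^7,d^{11},\ldots$, we also obtain the exact height, location and shape of the peak.

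**Index Terms:** Minimum Description Length Principle, Minimax Lower Bound, Neural Network, Fisher Information Matrix.

## I. Introduction

Large neural networks often have more parameters than training samples. A theory of their generalization therefore needs risk bounds that do not grow with the width. Takeishi and Takeuchi [1] obtained such a bound from the MDL principle, through the theorem of Barron and Cover [2]. We ask what the best bound of this kind is.

We use their model. A two-layer ReLU network has $d$ Gaussian inputs and $m$ hidden units. The hidden weights $W$ are known, and the output weights $v$, with $\|v\|\le1$, are estimated from $n$ samples. About $d^2/2$ eigenvalues carry all but a fraction $\beta\approx0.023$ of the trace of the Fisher information matrix (FIM). The code of [1] describes only these directions. Its risk bound is $O(d^2\log n/n)$ plus a remainder of order $\beta d/\sigma^2$, which does not decrease with $n$.

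One might hope that a better code would remove the remainder. We show that it can be reduced to the order $\sqrt{d/n}$, and no further when $n$ is polynomial in $d$. Let $\mathcal R_n(W)$ be the minimax risk in Rényi divergence of order $\lambda$. For fixed $\sigma$, $d\to\infty$ and $d^3\ll n\ll d^7$, Theorem 7 gives

$$
\sup_{m,\ \|W\|_F^2\le d}\mathcal R_n(W)\sim\frac{\lambda}{8\sigma}\sqrt{\Bigl(1-\frac3\pi\Bigr)\frac dn}.\tag{1}
$$

The supremum is attained asymptotically by the random networks of [1] themselves, at the width $m_*\sim\sqrt{(1-3/\pi)dn}/(2\sigma)$.

The constant in (1) comes entirely from the neglected 2.3% of the trace. At widths near $m_*$, this part is spread almost evenly over the $m$ parameter directions. In a narrower network there are few such directions, and they can be estimated. In a wider network each one matters little. At $m_*$ the two difficulties balance.

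We also determine the order of the minimax risk at every width $m\ge d$ (Theorem 5) and of its supremum over networks (Theorem 6). These two results hold for all $d\ge2$ and $n\ge\sigma^2d$, with no logarithmic gaps and with constants independent of $n$, $m$ and $d$.

Section II defines the risk and recalls Barron and Cover's theorem. Section III gives bounds for general linear regression. Section IV analyzes the FIM of ReLU networks and proves the main results.

### A. Related Works

The approximate decomposition of the FIM is due to Takeishi, Iida and Takeuchi [3], and its infinite-width form is studied in [4]. We use the spherical harmonic expansion of the ReLU in Bach [5]. The fact that the high-degree part of a random kernel matrix resembles a multiple of the identity goes back to El Karoui [6] and Ghorbani et al. [7].

The closest minimax results are those of Lu et al. [8], [9]. They find rates and Pinsker constants for inner product kernels on the sphere when $n$ is a fixed power of $d$. This corresponds to infinite width, where the peak is absent. The peak also differs from double descent [10], which concerns a given estimator and target near $m=n$. Here the target ranges over the unit ball of the network, and the lower bound applies to every estimator.

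For networks with unknown hidden weights, Klusowski and Barron [11] prove lower bounds with a square-root dependence on $n$, and Parhi and Nowak [12] give near-minimax rates in fixed dimension. In our lower bounds the hidden weights are random and are given to the estimator.

The methods of Section III have classical origins. Gaussian priors and linear filters on ellipsoids are due to Pinsker [13]; see [14] for random designs under squared loss. Our analysis of ridge regression uses exchangeability as in [15].

## II. MDL Estimator and Minimax Risk

Parameters and features are row vectors. We observe $n$ independent copies of $(x,y)$, where

$$
y=Xv^{*T}+\epsilon,\qquad X=X(x)\in\mathbb R^{1\times m},\qquad v^*\in V=\{v:\|v\|\le1\},
$$

and $\epsilon\sim N(0,\sigma^2)$ is independent of $x$. The law of $x$ is known. Write $p_v(y|x)=N(y|Xv^T,\sigma^2)$, $p^*=p_{v^*}$ and

$$\gamma=\sigma^2/n.$$

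An *estimator* is any measurable rule that returns a function $\hat f$, not necessarily in the model. Put $\hat p(y|x)=N(y|\hat f(x),\sigma^2)$ and $\Delta=(\hat f(x)-Xv^{*T})/\sigma$. The conditional Rényi divergence of order $\lambda\in(0,1)$ is then

$$
d_\lambda(p^*,\hat p)=-\frac1{1-\lambda}\log\mathbb E_x e^{-\lambda(1-\lambda)\Delta^2/2}.
$$

The inequalities $-\log a\ge1-a$ and $1-e^{-s}\ge s/(1+s)$, together with Jensen's inequality, give

$$
\frac\lambda2\,\mathbb E_x\frac{\Delta^2}{1+\Delta^2/8}\le d_\lambda(p^*,\hat p)\le\frac\lambda2\,\mathbb E_x\Delta^2.\tag{2}
$$

The minimax risk is $\mathcal R_n=\inf_{\hat f}\sup_{v^*\in V}\mathbb E\,d_\lambda(p^*,\hat p)$.

### A. Barron and Cover's Theorem

A *two-stage code* is a countable set $\ddot V\subset V$ with lengths $L$ satisfying $\sum_{v\in\ddot V}e^{-L(v)}\le1$. Neither may depend on $x^n$. For $\alpha>1$, let

$$q(y^n|x^n)=\max_{v\in\ddot V}p_v(y^n|x^n)e^{-\alpha L(v)}.$$

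A maximizer $\ddot v$ is the MDL estimator.

**Theorem 1** ([2], in the form of [1, Theorem 1]). *For $0<\lambda\le1-1/\alpha$,*

$$
\mathbb E\,d_\lambda(p^*,p_{\ddot v})\le\frac1n\mathbb E\log\frac{p^*(y^n|x^n)}{q(y^n|x^n)}.
$$

Let $\mathcal Q_n$ be the infimum over codes of the supremum over $v^*\in V$ of the right-hand side. It is the best risk bound that Theorem 1 can give, and $\mathcal R_n\le\mathcal Q_n$ for these $\lambda$.

## III. Linear Regression Model

The FIM is $J/\sigma^2$, where $J=\mathbb E[X^TX]$. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $J$, with orthonormal eigenvectors $u^{(i)}$. Put $\mu_i=0$ for $i>m$ and $\|v\|_J^2=vJv^T$.

### A. Risk Bounds for Linear Regression

**Theorem 2.** *For each $\delta>0$ there is a two-stage code such that, for all $v^*\in V$,*

$$
\mathbb E\log\frac{p^*(y^n|x^n)}{q(y^n|x^n)}\le\Bigl(\alpha+\frac12\Bigr)\Bigl(\frac\delta\gamma+2\sum_i\log\Bigl(1+\frac{\mu_i}\delta\Bigr)\Bigr).
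$$

The next two theorems need a condition on the features.

**Assumption 1.** There are $K>0$, $\theta\in(0,1]$ and a set $\mathcal E$ of inputs such that $\|X\|^2\le K$ on $\mathcal E$ and $\mathbb E[1_{\mathcal E}X^TX]\succeq\theta J$.

**Theorem 3.** *Under Assumption 1, let $\delta>0$, $1\le r\le m$ and $\pi_r=\Pr(\chi_r^2>\delta/\gamma)$. Then*

$$
\mathcal R_n\ge\frac{\lambda\theta\,(1-\sqrt{3\pi_r})}{2n\,(1+K/(n\delta))}\sum_{i\le r}\frac{\mu_i}{\mu_i+\delta}.
$$

**Theorem 4.** *Under Assumption 1, let $\delta>0$ and $0\le D\le r\le m$. There is an estimator $\hat v$ such that, for all $v^*\in V$,*

$$
\mathbb E\|\hat v-v^*\|_J^2\le\frac{(1+K/(n\delta))^2}{\theta}\Bigl[\Bigl(\frac{\sqrt\delta}2+\sqrt{\mu_{r+1}}\Bigr)^2+\gamma D+\frac\gamma{4\delta}\sum_{D<i\le r}\mu_i\Bigr].
$$

*By (2), $\mathcal R_n$ is at most $\lambda/(2\sigma^2)$ times this bound.*

### B. Design of Two-Stage Code

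As in [1], we quantize along the eigenvectors with steps proportional to $(n\mu_i)^{-1/2}$. We choose the directions by a threshold and count only the grid points inside $V$. With $r=\#\{i:\mu_i>\delta\}$, let

$$
\ddot V=V\cap\Bigl\{\sum_{i\le r}z_i\sqrt{\gamma/\mu_i}\,u^{(i)}:z\in\mathbb Z^r\Bigr\},\qquad L=\log|\ddot V|.
$$

Every point of $\ddot V$ satisfies $\sum_i\delta z_i^2/\mu_i\le\delta/\gamma$. Since $\mu_i>\delta$ for $i\le r$,

$$
|\ddot V|\le e^{\delta/\gamma}\prod_{i\le r}\sum_{z\in\mathbb Z}e^{-\delta z^2/\mu_i}
\le e^{\delta/\gamma}\prod_{i\le r}\Bigl(1+\sqrt{\frac{\pi\mu_i}\delta}\Bigr)
\le e^{\delta/\gamma}\prod_{i\le r}\Bigl(1+\frac{\mu_i}\delta\Bigr)^2.\tag{3}
$$

### C. Proof of Theorem 2

Round the first $r$ eigen-coordinates of $v^*$ toward zero, and set the others to zero. This gives $\bar v\in\ddot V$ with $\|\bar v-v^*\|_J^2\le\gamma r+\delta$. Since $q\ge p_{\bar v}e^{-\alpha L}$, the redundancy is at most

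$$\frac{\|\bar v-v^*\|_J^2}{2\gamma}+\alpha L\le\frac r2+\frac\delta{2\gamma}+\alpha L.$$

Now use (3) and $r\le2\sum_i\log(1+\mu_i/\delta)$. ∎

### D. Proof of Theorem 3

Let $Y=(Xu^{(1)T},\dots,Xu^{(r)T})$ and $A=\sum_{t\le n}Y^{(t)T}Y^{(t)}$. Draw the first $r$ eigen-coordinates of $v^*$ independently from $N(0,\gamma/\delta)$, and set the others to zero. Given the data and a new input $x$, the error $\Delta$ of any estimator is Gaussian with variance

$$h=Y(A+n\delta I)^{-1}Y^T,$$

which depends only on the inputs.

Let $Z\sim N(0,1)$ and $Z_0=Z1\{|Z|\le z_0\}$, where $\Pr(|Z|>z_0)=\pi_r$. A shift cannot increase the Gaussian measure of a centered interval. Also, the event $v^*\notin V$ has probability $\pi_r$ and is independent of the inputs. Hence, when $h>0$, for all $s\ge0$,

$$
\Pr\bigl(|\Delta|>s\sqrt h,\ v^*\in V\bigm|x^n,x\bigr)\ge\bigl(\Pr(|Z|>s)-\pi_r\bigr)_+=\Pr(|Z_0|>s).
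$$

The maximal risk over $V$ is at least the prior expectation of $1_V(v^*)$ times the risk. By (2),

$$
\mathcal R_n\ge\frac\lambda2\,\mathbb E\frac{hZ_0^2}{1+hZ_0^2/8}\ge\frac\lambda2\,\mathbb E[Z_0^2]\;\mathbb E\frac h{1+h}.
$$

The last step is the Cauchy–Schwarz inequality in $Z_0$, together with $\mathbb EZ_0^4\le3\mathbb EZ_0^2$, which follows by integration by parts. Cauchy–Schwarz also gives $\mathbb EZ_0^2\ge1-\sqrt{3\pi_r}$.

For $Y\ne0$, we have $1/h=\min\{w(A+n\delta I)w^T:Yw^T=1\}$, which is concave in $A$. So $\mathbb E[1/h\mid x]\le1/h_0$, where $h_0=n^{-1}\sum_{i\le r}Y_i^2/(\mu_i+\delta)$. On $\mathcal E$ we have $h_0\le K/(n\delta)$. Jensen's inequality for $s\mapsto1/(1+s)$ now gives

$$
\mathbb E\frac h{1+h}\ge\mathbb E\frac{h_0}{1+h_0}\ge\frac{\mathbb E[1_{\mathcal E}h_0]}{1+K/(n\delta)}\ge\frac{\theta}{n(1+K/(n\delta))}\sum_{i\le r}\frac{\mu_i}{\mu_i+\delta}.\qquad∎
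$$

### E. Proof of Theorem 4

Use ridge regression on the features $1_{\mathcal E}Y$ with penalty $n\delta\|v\|^2$. Take $n+1$ samples, let $\mathbf Y$ be their feature matrix, and put

$$A=\mathbf Y^T\mathbf Y,\qquad H=\mathbf Y(A+n\delta I)^{-1}\mathbf Y^T,\qquad f_t=1_{\mathcal E}(x^{(t)})X^{(t)}v^{*T}.$$

Let $\hat f_t$ be the fitted value for row $t$ computed from the other $n$ samples. The Sherman–Morrison formula gives $(1-H_{tt})^{-1}\le1+K/(n\delta)$ and

$$
(1-H_{tt})(\hat f_t-f_t)=((H-I)f)_t+\sum_{s\ne t}H_{ts}\epsilon^{(s)}.
$$

For each $t$, Assumption 1 gives $\mathbb E(\hat f_t-f_t)^2\ge\theta\,\mathbb E\|\hat v-v^*\|_J^2$. Averaging over $t$,

$$
\theta\,\mathbb E\|\hat v-v^*\|_J^2\le\frac{(1+K/(n\delta))^2}{n+1}\,\mathbb E\bigl[\|(I-H)f\|^2+\sigma^2\operatorname{tr}H^2\bigr].\tag{4}
$$

Write $f=\mathbf Yw^T+g$, where $w$ consists of the first $r$ eigen-coordinates of $v^*$. Then $\mathbb E\|g\|^2\le(n+1)\mu_{r+1}$. The inequality $(a+n\delta)^2\ge4an\delta$ gives $\|(I-H)\mathbf Yw^T\|^2\le n\delta/4$. Hence

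$$\mathbb E\|(I-H)f\|^2\le(n+1)\bigl(\sqrt\delta/2+\sqrt{\mu_{r+1}}\bigr)^2.$$

If $a_1\ge\dots\ge a_r$ are the eigenvalues of $A$, the same inequality gives

$$
\operatorname{tr}H^2=\sum_i\frac{a_i^2}{(a_i+n\delta)^2}\le D+\frac1{4n\delta}\sum_{i>D}a_i\le D+\frac1{4n\delta}\sum_{i>D}A_{ii}.
$$

Since $\mathbb EA_{ii}\le(n+1)\mu_i$, substitution in (4) proves the theorem. ∎

## IV. Simple ReLU Networks

Let $d\ge2$, $x\sim N(0,I_d)$ and $X=\varphi(xW)$, where $W\in\mathbb R^{d\times m}$ and $\varphi$ is the ReLU. We call $W$ *random* if its entries are independent $N(0,1/m)$, as in [1].

Let $\mathcal W$ be the set of all $W$, of any width, with $\|W\|_F^2\le d$. Equivalently, $\operatorname{tr}J\le d/2$. A random $W$ lies in $\mathcal W$ with probability above $1/2$, since the median of a chi-squared variable is below its mean.

Because $X$ is homogeneous in $x$, Assumption 1 holds with

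$$
\mathcal E=\{\|x\|^2\le2d\},\qquad K=2d\|W\|_2^2,\qquad\theta=\Pr(\chi^2_{d+2}\le2d).\tag{5}
$$

Here $\theta\ge1/2$, and $\theta\to1$ as $d\to\infty$.

We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. The symbols $\sim$ and $\ll$ mean that a ratio tends to $1$ and to $0$, respectively.

### A. Analysis of Fisher Information Matrix

Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$ on $S^{d-1}$. Let $P_k$ be the corresponding Gegenbauer polynomial, with $P_k(1)=1$. The ReLU has the expansion $\varphi=\sum_ka_kN_kP_k$ [5, Appendix D], where $\Lambda_k=d^2a_k^2$ is given by

$$
\Lambda_1=\frac14,\qquad\Lambda_k=\Bigl(\frac{d\,\Gamma(\frac d2)\Gamma(\frac{k-1}2)}{4\pi\,\Gamma(\frac{k+d+1}2)}\Bigr)^2\quad(k\text{ even}),\tag{6}
$$

and $\Lambda_k=0$ for odd $k\ge3$. From now on, degrees range over $0,1,2,4,6,\dots$. Along this sequence $\Lambda_k$ decreases. Put

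$$e_k=N_k\Lambda_k,\qquad D_k=\sum_{l\le k}N_l.$$

Then $\sum_ke_k=d/2$, and $D_2=d(d+3)/2$ is the number of directions coded in [1].

Let $\nu_1\ge\nu_2\ge\cdots$ list the $\Lambda_k$ with multiplicities $N_k$. These are the eigenvalues at infinite width. Define

$$\tau_j=\sum_{i>j}\nu_i.$$

For $j\ge2$, let $k(j)$ be the degree to which $\nu_j$ belongs, and put $k(1)=1$.

**Lemma 1.** *Let $j\ge1$ and $k=k(j)$. The following hold with absolute constants.*

1. $\tau_j\asymp d\,(k+k^2/d)^{-3/2}\asymp ke_k$.
2. $j\nu_j\lesssim(1/k+1/d)\,\tau_j$.
3. *If $j\ge2$, then $N_k\le d^2j$, $\ \tau_j\lesssim d^2j\nu_j$, and $\sum_{l>k}e_l\Lambda_l\lesssim j\nu_j^2$.*

The proof is in Appendix A.

Write the $i$-th column of $W$ as $\sqrt{ds_i/m}\,w_i^T$, where $\|w_i\|=1$. The Funk–Hecke formula gives

$$
J=\frac1m\sum_ke_kG_k,\qquad(G_k)_{ij}=\sqrt{s_is_j}\,P_k(w_i\cdot w_j).\tag{7}
$$

Each $G_k$ is positive semidefinite, with rank at most $N_k$ and trace $m\|W\|_F^2/d$.

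**Lemma 2.** *For every $W$ and every $D\ge0$, $\ \sum_{i>D}\mu_i\le\tau_D\|W\|_F^2/d$.*

*Proof:* Equality holds at $D=0$. At $D=D_k$, remove the terms of degree at most $k$ from (7). They have total rank at most $D_k$, and the remaining terms have the stated trace. Between these values of $D$, the left-hand side is convex and the right-hand side is linear. ∎

For random $W$, the $w_i$ are uniform, the $s_i$ have the law of $\chi_d^2/d$, and all are independent. We will use *truncations*

$$\tilde J=\frac1m\sum_kb_kN_kG_k,\qquad0\le b_k\le\min\{\Lambda_k,b\},\qquad T=\sum_kb_kN_k.$$

The variables $P_k(w_1\cdot w_2)$ are orthogonal, with second moments $1/N_k$. Therefore

$$
0\preceq\tilde J\preceq J,\qquad\tilde J_{ii}=\frac{Ts_i}m,\qquad\mathbb E\sum_{i\ne j}\tilde J_{ij}^2\le\sum_kb_k^2N_k\le bT.\tag{8}
$$

One useful choice is

$$
b=\tau_j/j,\quad b_k=\min\{\Lambda_k,b\},\quad\text{for which }T\ge\tau_j.\tag{9}
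$$

Indeed, $T=\sum_i\min\{\nu_i,b\}$. If $\nu_j\ge b$, the first $j$ terms sum to $\tau_j$. Otherwise the remaining terms do.

The next lemma shows that finite width adds about $\tau_m/m$ to the limiting eigenvalues.

**Lemma 3.** *For each $\eta\in(0,1)$ there are $c\in(0,1]$ and $C$, depending only on $\eta$, with the following property. If $W$ is random and $1\le j\le m$, then with probability at least $1-\eta$,*

$$
\mu_{\lceil cj\rceil}\ge c\Bigl(\nu_j+\frac{\tau_m}m\Bigr),\qquad\mu_{3j}\le C\Bigl(\nu_j+\frac{\tau_m}m\Bigr).
$$

The proof is in Appendix B.

### B. Risk Bounds for Simple ReLU Networks

Define

$$
B_\infty=\min_{j\ge1}(\gamma j+\nu_j),\qquad B_m=\min\Bigl\{\gamma m,\ B_\infty+\frac{\tau_m}m\Bigr\},\qquad m_*=\min\{m\ge1:\gamma m^2\ge\tau_m\}.
$$

**Theorem 5** (risk at each width). *Let $d\ge2$, $m\ge d$, $n\ge\sigma^2d$ and $\eta\in(0,1)$. If $W$ is random, then with probability at least $1-\eta$,*

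$$\mathcal R_n(W)\asymp B_m.$$

*The constants depend only on $\sigma$, $\lambda$ and $\eta$. If also $d^3\le n\le d^5$, then*

$$B_m\asymp\min\Bigl\{\frac mn,\ \frac{d^2}n+\frac dm\Bigr\}.\tag{10}$$

**Theorem 6** (best width-independent bound). *Let $d\ge2$, $n\ge\sigma^2d$, $0<\lambda\le1-1/\alpha$ and $k=k(m_*)$. Then*

$$
\sup_{W\in\mathcal W}\mathcal R_n(W)\asymp\sup_{W\in\mathcal W}\mathcal Q_n(W)\asymp\frac{m_*}n\asymp\sqrt{\frac dn}\,\Bigl(k+\frac{k^2}d\Bigr)^{-3/4}.
$$

*The constants depend only on $\sigma$, $\lambda$ and $\alpha$. The code of Section III-B with $\delta=\gamma m_*$ achieves the upper bound for every $W\in\mathcal W$.*

**Theorem 7** (exact form of the peak). *Fix $\sigma>0$, $\lambda\in(0,1)$ and $\rho>0$. Let $d\to\infty$, and assume either*

- *(a) $d^{2k-1}\ll n\ll d^{2k+3}$ for a fixed even $k\ge2$, or*
- *(b) $\log n/\log d\to\infty$.*

*Then*

$$\sup_{W\in\mathcal W}\mathcal R_n(W)\sim\frac{\lambda m_*}{4n}.\tag{11}$$

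*For random $W$ of width $m\sim\rho m_*$,*

$$\frac{4n}{\lambda m_*}\,\mathcal R_n(W)\to\frac{2\rho}{1+\rho^2}\quad\text{in probability}.\tag{12}$$

*In case (a) with $k=2$, formula (11) is (1).*

### C. Proof of Theorem 5

We have $\gamma\le1/d$, and $\nu_j\ge1/4$ for $j\le d+1$. It follows that

$$B_m\ge\gamma\max\{1,d/4\}.\tag{13}$$

Since $\mathbb E\|W\|_2\le1+\sqrt{d/m}\le2$, we have $\|W\|_2\le6/\eta$ with probability at least $1-\eta/3$. On this event, (5) and (13) give $K/(n\delta)\lesssim1$ for all $\delta\ge B_m$. We apply Lemma 3 at most twice, each time with failure probability $\eta/3$.

For the upper bound, take $\delta=B_m$ in Theorem 4. If $B_m=\gamma m$, choose $r=D=m$. Otherwise the minimizer $j$ in $B_\infty$ is less than $m$, and we choose $r=D=\min\{3j,m\}$. Then $\gamma D\le3B_m$, and Lemma 3 gives $\mu_{r+1}\lesssim B_m$. In both cases $\mathcal R_n\lesssim B_m$.

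For the lower bound, let $j=\lceil B_m/(4\gamma)\rceil\le m$. If $j\ge2$, then $\gamma j<B_m/2$, while $B_m\le\gamma j+\nu_j+\tau_m/m$. If $j=1$, then $B_m\le4\gamma\le8\nu_1$. In either case,

$$B_m/4\le\gamma j\le B_m,\qquad\nu_j+\tau_m/m\ge B_m/8.$$

Lemma 3 gives $\mu_r\gtrsim B_m$ for $r=\lceil cj\rceil$. Apply Theorem 3 with $\delta=12B_m$. By Markov's inequality $\pi_r\le1/12$, so $\mathcal R_n\gtrsim r/n\gtrsim B_m$.

Finally, suppose $d^3\le n\le d^5$. Since $\Lambda_2\asymp d^{-1}$, $\Lambda_4\asymp d^{-3}$ and $D_2\asymp d^2$, we have $B_\infty\asymp d^2/n$. For $m\le d^4$, the degree $k(m)$ is bounded, so $\tau_m\asymp d$ by Lemma 1. For $m>d^4$, we have $\tau_m/m\le d/m\le d^2/n$. This proves (10). ∎

### D. Proof of Theorem 6

By Lemma 1, $j\nu_j\le C\tau_j$ for an absolute constant $C$. Thus $\tau_{j-1}\le(1+C/j)\tau_j$, and for $1\le i\le D$,

$$
\tau_i\le(D/i)^C\tau_D,\qquad\nu_i\le C(D/i)^{C+1}\tau_D/D.\tag{14}
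$$

If $m_*\ge2$, its minimality gives $\gamma m_*^2<4\tau_{m_*-1}\lesssim\tau_{m_*}$. If $m_*=1$, then $\gamma\le1/2\le\tau_1$. Hence

$$\gamma m_*^2\asymp\tau_{m_*},\tag{15}$$

and Lemma 1 gives the explicit order of $m_*/n$.

Let $W\in\mathcal W$. Since $\sum_i\min\{\mu_i,s\}=\min_D(Ds+\sum_{i>D}\mu_i)$, Lemma 2 gives

$$\sum_i\min\{\mu_i,s\}\le\sum_i\min\{\nu_i,s\}\qquad(s>0).\tag{16}$$

Integrate this using $\log(1+\mu/\delta)=\int_0^\infty\min\{\mu,s\}(s+\delta)^{-2}ds$. Take $\delta=\gamma m_*\ge\tau_{m_*}/m_*$, and apply (14) with $D=m_*$. We obtain

$$
\sum_i\log\Bigl(1+\frac{\mu_i}\delta\Bigr)\le\sum_i\log\Bigl(1+\frac{\nu_i}\delta\Bigr)\le\sum_{i\le m_*}\log\Bigl(1+C\Bigl(\frac{m_*}i\Bigr)^{C+1}\Bigr)+\frac{\tau_{m_*}}\delta\lesssim m_*.\tag{17}
$$

Theorems 1 and 2 now give $\mathcal R_n(W)\le\mathcal Q_n(W)\lesssim m_*/n$.

For the converse, let $m=\max\{d,m_*\}$. Then $B_m\gtrsim\gamma m_*$, by (13) if $m_*\le d$ and by (15) otherwise. Apply Theorem 5 with $\eta=1/4$. With positive probability, a random $W$ of this width both lies in $\mathcal W$ and satisfies $\mathcal R_n(W)\gtrsim m_*/n$. ∎

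### E. Proof of Theorem 7

*Step 1: the tail sums are nearly constant around $m_*$.* We claim that

$$
m_*\gg d^2,\qquad\tau_{\lceil am_*\rceil}\sim\gamma m_*^2\quad\text{for each fixed }a>0.\tag{18}
$$

For each fixed degree $l$, we have $N_l\sim d^l/l!$, and (6) shows that $e_l/d$ has a positive limit. So $\tau_{D_l}\sim\beta_ld/2$ for some $\beta_l>0$.

In case (a), if $d^k\ll j\ll d^{k+2}$, then

$$\tau_j=\tau_{D_k}-(j-D_k)\Lambda_{k+2}\sim\beta_kd/2.$$

The value $\sqrt{nd}$ lies in this range. Hence $\gamma m_*^2\sim\beta_kd/2$, and (18) follows. The limits of $e_0/d$, $e_1/d$ and $e_2/d$ are $1/(2\pi)$, $1/4$ and $1/(4\pi)$. Thus $\beta_2=(\pi-3)/(2\pi)$, which turns (11) into (1).

In case (b), $\gamma D_l^2\to0$ for each fixed $l$, so $m_*$ eventually exceeds every fixed power of $d$. Hence $k(j)\to\infty$ uniformly over $j\ge am_*$. In this range Lemma 1 gives $\tau_{j-1}/\tau_j=1+o(1/j)$. Therefore $\tau_{\lceil am_*\rceil}\sim\tau_{m_*}\sim\tau_{m_*-1}$, and (18) follows from the definition of $m_*$.

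By (5) and (18), $K/(n\delta)\to0$ whenever $\|W\|_F^2\le2d$ and $\delta\asymp\gamma m_*$. For random $W$, we have $\|W\|_F^2/d\to1$ in probability.

*Step 2: the upper bound in (11).* Let $W\in\mathcal W$ have any width $m$. Apply Theorem 4 with $\delta=\gamma m_*$, $r=m$ and $D=\min\{m,\lceil am_*\rceil\}$. Lemma 2 and (18) give, uniformly in $W$,

$$\mathcal R_n(W)\le\frac{\lambda m_*}{2n}\Bigl(\frac14+a+\frac14+o(1)\Bigr).$$

Now let $a\to0$.

*Step 3: the spectrum is nearly flat.* From here on, $W$ is random and $m\sim\rho m_*$. Put $\kappa=\gamma m_*/\rho$. We claim that, for each $\zeta\in(0,1/2)$, all but $o_P(m)$ of $\mu_1,\dots,\mu_m$ lie in $[(1-\zeta)\kappa,(1+\zeta)\kappa]$.

Use the truncation (9) with $j=\lceil am_*\rceil$. Then $T/m\ge(1-o(1))\kappa$, and (8) gives

$$\mathbb E\Bigl\|\tilde J-\frac TmI\Bigr\|_F^2\le\frac{T^2}m\Bigl(\frac2d+\frac mj\Bigr).$$

Since $J\succeq\tilde J$, the expected fraction of the $\mu_i$ below $(1-\zeta)\kappa$ is at most $4\zeta^{-2}(2/d+m/j)$ for large $d$. As $a$ can be arbitrarily large, this fraction tends to zero. This holds for every $\zeta$.

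Let $F$ be the fraction above $(1+\zeta)\kappa$, and put $D=\lceil am_*\rceil$. By what we have just proved,

$$\sum_{i>D}\mu_i\ge m\kappa\bigl(1+\zeta F-(1+\zeta)D/m-o_P(1)\bigr).$$

Lemma 2 and (18) bound this sum above by $m\kappa(1+o_P(1))$. As $a$ can be arbitrarily small, $F=o_P(1)$.

*Step 4: the lower bounds.* Apply Theorem 3 with $r=m$ and $\delta=(1+\zeta)\gamma m$, so that $\pi_m\to0$. Step 3 gives

$$\frac n{m_*}\mathcal R_n(W)\ge\frac{\lambda\rho}2\cdot\frac{1-\zeta}{1-\zeta+(1+\zeta)\rho^2}-o_P(1).$$

Letting $\zeta\to0$ gives the lower bound in (12). Since $\Pr(W\in\mathcal W)>1/2$, the case $\rho=1$ completes the proof of (11).

*Step 5: the upper bound in (12).* Fix $W$ with $\|W\|_F^2\le2d$. Apply Theorem 4 to the first $\lceil\zeta n\rceil$ samples, with $r=D=m$ and $\delta=\gamma m_*$. This gives an estimator $v_0$ with $\mathbb E\|v_0-v^*\|_J^2=O(\gamma m_*)$ for fixed $\zeta$ and $\rho$. From the other $n_1$ samples, form

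$$g=v_0J+\frac1{n_1}\sum_t\bigl(y^{(t)}-X^{(t)}v_0^T\bigr)X^{(t)}.$$

Then $\mathbb E[g\mid v_0]=v^*J$. Put $\omega=1/(1+\rho^2)$ and

$$\omega_i=\begin{cases}0&\text{if }\mu_i<\zeta\kappa,\\ \omega&\text{if }\zeta\kappa\le\mu_i\le(1+\zeta)\kappa,\\ 1&\text{if }\mu_i>(1+\zeta)\kappa.\end{cases}$$

In eigen-coordinates, set $\hat v_i=\omega_ig_i/\mu_i$, read as zero if $\omega_i=0$. In the norm $\|\cdot\|_J$, the squared bias is at most $\kappa\max\{\zeta,(1+\zeta)(1-\omega)^2\}$. The variance is at most

$$
\frac{\sigma^2}{n_1}\sum_i\omega_i^2+\frac{\mathbb E\bigl[(X(v_0-v^*)^T)^2\|X\|^2\bigr]}{n_1\zeta\kappa}.
$$

By homogeneity in $x$, the last numerator is at most $(d+2)\|W\|_2^2\,\mathbb E\|v_0-v^*\|_J^2$. Since $n\kappa\gg d^2$, the second term is $o(\gamma m_*)$. Step 3 gives $\sum_i\omega_i^2\le\omega^2m+o_P(m)$. All these bounds are uniform in $v^*\in V$.

Divide the total by $\gamma m_*$, let $d\to\infty$, and then let $\zeta\to0$. The bound becomes

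$$\frac{(1-\omega)^2}\rho+\rho\omega^2=\frac\rho{1+\rho^2}.$$

Together with (2), this proves (12). ∎

### F. Remarks on our Risk Bounds

*The rate $d^2/n$.* For $d^3\ll n\le d^5$, formula (10) describes three ranges. The risk rises like $m/n$ until $m\asymp\sqrt{nd}$. It then falls like $d/m$ until $m\asymp n/d$, after which it stays at $d^2/n$. At $n=d^5$ the peak exceeds this final value by a factor of order $d$.

*Other sample sizes.* The rate in Theorem 6 is:

- $\sqrt{d/n}$ when $n$ is at most a fixed power of $d$;
- $d^{-1/4}n^{-1/2}$ when $\log n\asymp d$, since then $k(m_*)\asymp d$;
- $n^{-(d+2)/(2d+1)}$ when $d$ is fixed, since then $m_*\asymp k(m_*)^{d-1}$.

The constants here depend on the regime. In particular, no bound of the form $\mathrm{poly}(d)\log n/n$ holds for all widths.

*The Gram condition.* The bound of [1] assumes that the Gram matrix $G$ of its $D_2$ coding directions satisfies $\|G-I\|_2\le\epsilon_1<1$. Our hardest random networks satisfy this with probability tending to one when $d\to\infty$, $\epsilon_1$ is fixed and $n\gg d^3\log^2d$. Indeed, $G=(D_2/m)\sum_is_i\Psi(w_i)^T\Psi(w_i)$, where $\sqrt{D_2}\,\Psi$ is an orthonormal basis of the harmonics of degree at most two. Apply (20) of Appendix B, with $\vartheta$ a small positive or negative multiple of $\epsilon_1$. It bounds the failure probability by $2D_2\exp(-c\epsilon_1^2m/D_2)$.

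*The critical radius.* By (9) and (15), $\delta=\gamma m_*$ satisfies $\delta^2\asymp\gamma\sum_j\min\{\nu_j,\delta\}$. This is Mendelson's fixed-point equation [16] for the limiting kernel. Its solution can exceed $B_\infty$ by a factor of order $d$. Theorem 6 shows that it is the true rate at the hardest finite width.

*What remains open.* At $n\asymp d^7,d^{11},\ldots$, for $n\lesssim d^3$, and for fixed $d$, we determine the order but not the constant. The constant in (11) is attained by a ridge estimator. For the MDL estimator we have proved optimality up to a constant factor.

### G. Analysis of Non-Gaussian Inputs

For random hidden weights, the upper bound does not need Gaussian inputs.

**Theorem 8.** *Let $x$ have any known law with $\mathbb E\|x\|^2\le d$. Let $W$ be random, independent of $x$, and of any width. Then $\mathbb E_W\mathcal Q_n(W)\le C\alpha m_*/n$ for an absolute constant $C$.*

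*Proof:* Split the function $w\mapsto\varphi(x\cdot w)$ on the sphere into its components of degree at most $k$ and a remainder. The remainder has mean square $\|x\|^2\tau_{D_k}/d^2$. The first part contributes to $X$ a vector in a subspace of dimension at most $D_k$ that depends only on $W$. The remainder contributes a vector of expected squared norm at most $\tau_{D_k}$.

Hence $\mathbb E_W\sum_{i>D}\mu_i\le\tau_D$ at $D=D_k$, and also at $D=0$. Convexity extends this to all $D$. So (16) and (17) hold in expectation, and Theorem 2 applies. ∎

## Appendix A: Proof of Lemma 1

For even $k\ge2$, we have $N_k=(2k+d-2)\Gamma(k+d-2)/(\Gamma(k+1)\Gamma(d-1))$. The duplication formula and (6) give

$$
e_k=\frac{d^2(2k+d-2)}{32\pi^{3/2}}\cdot\frac{\Gamma(\frac d2)}{\Gamma(\frac{d-1}2)}\cdot\frac{\Gamma(\frac{k-1}2)^2}{\Gamma(\frac{k+1}2)\Gamma(\frac{k+2}2)}\cdot\frac{\Gamma(\frac{k+d-2}2)\Gamma(\frac{k+d-1}2)}{\Gamma(\frac{k+d+1}2)^2}.
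$$

Since $\Gamma(z+a)/\Gamma(z)\asymp z^a$ uniformly for $z\ge1/2$ and $0\le a\le3/2$,

$$e_k\asymp d^{5/2}k^{-5/2}(k+d)^{-3/2}.$$

It follows that $\sum_{l>k}e_l\asymp ke_k$, the lower bound coming from $k<l\le3k$.

If $k(j)=1$, then $\tau_j\asymp d\asymp e_1$ and $j\le d+1$. All claims follow from $\Lambda_0\asymp d$, $\Lambda_1=1/4$ and $\Lambda_2\asymp1/d$.

Now let $k=k(j)\ge2$. Part 1 follows from $\sum_{l>k}e_l\le\tau_j\le\sum_{l\ge k}e_l$. The harmonics of even degree at most $k$ have total dimension $M_k=\binom{k+d-1}k$. Thus $M_{k-2}<j\le M_k+d\le2M_k$, and

$$
\frac{M_{k-2}}{M_k}=\frac{k(k-1)}{(k+d-1)(k+d-2)}\ge\frac1{d^2},\qquad\frac{N_k}{M_k}=1-\frac{M_{k-2}}{M_k}\asymp\frac d{k+d}.
$$

Hence $N_k\le d^2j$, and

$$\frac{k^2}{d(k+d)}N_k\lesssim j\lesssim\frac{k+d}dN_k.\tag{19}$$

Since $\tau_j\asymp kN_k\nu_j$, this gives part 2 and $\tau_j\lesssim d^2j\nu_j$.

For even $l\ge2$, we have $\Lambda_{l+2}/\Lambda_l=((l-1)/(l+d+1))^2$. Therefore $d\Lambda_l\le(l+d-1)\Lambda_l-(l+d+1)\Lambda_{l+2}$. Telescoping gives

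$$\sum_{l>k}\Lambda_l\le\frac{k+d+1}d\Lambda_{k+2}\le\frac{k^2}{d(k+d)}\nu_j.$$

As $e_l\lesssim e_k=N_k\nu_j$ for $l>k$, the last claim follows from (19). ∎

## Appendix B: Proof of Lemma 3

**Lower bound.** Suppose that a truncation $\tilde J$ has rank at most $r\le m$ and that $T\ge rb$. By (8),

$$\mathbb E\|\tilde J\|_F^2\le2T^2/m+bT\le3T^2/r.$$

Also, $\operatorname{tr}\tilde J$ has the law of $T\chi^2_{md}/(md)$. So with probability at least $1-\eta/3$, we have $\operatorname{tr}\tilde J\gtrsim T$ and $\|\tilde J\|_F^2\lesssim T^2/r$, with constants depending only on $\eta$.

The eigenvalues of $\tilde J$ below $\operatorname{tr}\tilde J/(2r)$ carry at most half of its trace. By Cauchy–Schwarz, the number of the others is at least $(\operatorname{tr}\tilde J)^2/(4\|\tilde J\|_F^2)\gtrsim r$. Hence $\mu_{\lceil cr\rceil}\ge cb$.

We use this twice. First take $b=\nu_j$ and $b_l=b\,1\{\Lambda_l\ge b\}$. Then $r=\min\{m,T/b\}\ge j$ is admissible. Next take (9) with index $m$, and $r=m$. These give $\mu_{\lceil cj\rceil}\ge c\nu_j$ and $\mu_{\lceil cj\rceil}\ge c\tau_m/m$. Halving $c$ proves the lower bound.

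**Upper bound.** Write $\mu_j(M)$ for the $j$-th largest eigenvalue of a matrix $M$. Since $\tau_j/m\le\nu_j+\tau_m/m$, Markov's inequality reduces the claim to

$$\mathbb E\mu_{3j}\lesssim\nu_j+\tau_j/m.$$

For $j=1$ this follows from $\mathbb E\operatorname{tr}J=d/2\lesssim\nu_1$. Let $j\ge2$, $k=k(j)$ and $N=N_k$. The terms of (7) of degree below $k$ have total rank less than $j$. If $J_>$ is the sum of the terms of degree above $k$, Weyl's inequality gives

$$\mu_{3j}\le\mu_j(J_>)+\frac{e_k}m\mu_j(G_k).$$

Put $T=\sum_{l>k}e_l\le\tau_j$, and write $J_>=(T/m)\operatorname{diag}(\min\{s_i,2\})+E$. We have $\mathbb E(s_i-2)_+^2\le\mathbb E(s_i-1)^4\lesssim d^{-2}$. By (8) and Lemma 1,

$$\mathbb E\|E\|_F^2\lesssim\sum_{l>k}e_l\Lambda_l+\frac{\tau_j^2}{md^2}\lesssim j\nu_j\Bigl(\nu_j+\frac{\tau_j}m\Bigr).$$

Since $\mu_j(J_>)\le2T/m+\|E\|_F/\sqrt j$, this term has the required expectation. Because $ke_k\lesssim\tau_j$ and $e_k/N=\nu_j$, it remains to show

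$$\mathbb E\mu_j(G_k)\lesssim k+m/N.$$

Let $\Psi$ be a row vector of $N$ homogeneous harmonic polynomials of degree $k$, with $\Psi(w)\Psi(w')^T=P_k(w\cdot w')$ on the sphere. There $\|\Psi\|=1$ and $\mathbb E\Psi^T\Psi=I/N$. The matrix $G_k$ has the same nonzero eigenvalues as $S=\sum_is_i\Psi(w_i)^T\Psi(w_i)$.

*Case $k>\log d$.* Iterating the Golden–Thompson inequality, as in [17], gives for $|\vartheta|\le1/2$

$$\mathbb E\operatorname{tr}e^{\vartheta S}\le N\exp\Bigl(\frac mN\bigl(\mathbb Ee^{\vartheta s_1}-1\bigr)\Bigr).\tag{20}$$

Take $\vartheta=1/2$, for which $\mathbb Ee^{s_1/2}\le2$. If $j\le N$, then $je^{\mu_j(S)/2}\le\operatorname{tr}e^{S/2}$. Jensen's inequality and Lemma 1 give

$$\mathbb E\mu_j(G_k)\le2m/N+2\log(N/j)\le2m/N+4k.$$

If $j>N$, the eigenvalue is zero.

*Case $k\le\log d$.* We show that $\mathbb E\|S\|_2\lesssim1+m/N$. By splitting the sum into blocks, it suffices to treat $m=N$. Note that $\log N\le k\log d\le\log^2d$.

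Let $U=\max_i\max\{1,s_i\}^k$. For integers $q\ge1$, we have $\mathbb Es_1^q=\prod_{i=0}^{q-1}(1+2i/d)\le e^{q^2/d}$. With $p=\lceil\log N\rceil$, this gives

$$\mathbb EU^2\le1+(N\,\mathbb Es_1^{2kp})^{1/p}\lesssim1.$$

Let $\Phi$ have rows $\Psi(w_i)$. It is independent of $U$, and $\|S\|_2\le U\|\Phi\|_2^2$. So it suffices to prove $\mathbb E\|\Phi\|_2^2\lesssim1$.

We compare $\Phi$ with a conditionally Gaussian matrix, using a variant of the Maurey–Pisier rotation argument [18]. Let $\xi$ and $\xi'$ be independent $N(0,I_d/d)$ vectors. Put $a=k^{-1/2}$ and $\bar a=\sqrt{1-a^2}$, and let $\nabla\Psi$ be the $d\times N$ Jacobian. The entries of $\nabla\Psi$ are harmonic, so the mean value property and Euler's identity give

$$\mathbb E_{\xi'}\bigl[\xi\,\nabla\Psi(\bar a\xi-a\xi')\bigr]=k\bar a^{k-1}\Psi(\xi).$$

Gaussian integration by parts and harmonicity give $\mathbb E_{\xi'}[\xi'\,\nabla\Psi(\bar a\xi-a\xi')]=0$. Hence

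$$
\mathbb E_{\xi'}\bigl[k^{-1/2}(a\xi+\bar a\xi')\,\nabla\Psi(\bar a\xi-a\xi')\bigr]=\bar a^{k-1}\Psi(\xi),\qquad\bar a^{k-1}\ge e^{-1/2},
$$

with $\bar a^0=1$. The two rotated vectors are again independent $N(0,I_d/d)$. Moreover, $\xi_i=\sqrt{s_i}\,w_i$ has this law and satisfies $\mathbb E[\Psi(\xi_i)\mid w_i]=\mathbb E[s_i^{k/2}]\Psi(w_i)$, where $\mathbb Es_i^{k/2}\ge2^{-1/2}$.

Let $\Phi'$ have rows $k^{-1/2}\xi_i'\nabla\Psi(\xi_i)$, with independent copies $\xi_i'$. Two applications of Jensen's inequality give

$$\mathbb E\|\Phi\|_2^2\lesssim\mathbb E\|\Phi'\|_2^2.$$

Given the $\xi_i$, the rows of $\Phi'$ are independent centered Gaussian vectors with covariances $\Sigma_i=(kd)^{-1}\nabla\Psi(\xi_i)^T\nabla\Psi(\xi_i)$. For any $N\times N$ matrix with such rows, [19, Corollary 2.2 and Lemma 2.5] gives

$$
\mathbb E\bigl[\|\Phi'\|_2^2\bigm|(\xi_i)\bigr]\lesssim\Bigl\|\sum_i\Sigma_i\Bigr\|_2+\max_i\operatorname{tr}\Sigma_i+\log^3(2N)\max_i\|\Sigma_i\|_2.\tag{21}
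$$

Differentiate $\Psi(\xi)\Psi(\xi')^T$ in both arguments, and use $P_k'(1)=k(k+d-2)/(d-1)\le k^2$. For unit $w$, this gives

$$\nabla\Psi(w)\nabla\Psi(w)^T=k^2w^Tw+P_k'(1)(I-w^Tw).$$

Thus $\|\Sigma_i\|_2\le Uk/d$ and $\operatorname{tr}\Sigma_i\le3U$. The last two terms of (21) have bounded expectation, since $k\log^3(2N)\lesssim d$.

The orthogonal group acts irreducibly on the harmonics of degree $k$, so $\mathbb E\Sigma_i$ and $\mathbb E\Sigma_i^2$ are multiples of the identity. Taking traces gives $\|\sum_i\mathbb E\Sigma_i\|_2\lesssim1$ and $\|\sum_i\mathbb E\Sigma_i^2\|_2\lesssim k/d$. For independent centered symmetric $N\times N$ matrices $Z_i$, [20, Theorem I] states that

$$
\mathbb E\Bigl\|\sum_iZ_i\Bigr\|_2\lesssim\Bigl(\log(2N)\Bigl\|\sum_i\mathbb EZ_i^2\Bigr\|_2\Bigr)^{1/2}+\log(2N)\Bigl(\mathbb E\max_i\|Z_i\|_2^2\Bigr)^{1/2}.
$$

With $Z_i=\Sigma_i-\mathbb E\Sigma_i$, the right-hand side is bounded by an absolute constant. Hence the first term of (21) also has bounded expectation, and the proof is complete. ∎
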